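# Near-Optimal Lower Bounds for Local Search under Thiele Rules and for PAV with Few Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Thiele rule selects $k$ out of $m$ candidates so as to maximise the total utility of $n$ voters. A voter with $u$ approved winners has utility $w_1+\dots+w_u$, for fixed non-negative, non-increasing weights. Proportional Approval Voting (PAV) is the case $w_j=1/j$. Local search performs improving swaps until none is left. Kraiczy and Elkind showed that for PAV this can take $\Omega(k^{\log k})$ swaps, and Neoh and Teh raised the bound to $2^{\Omega(k)}$.

No run can be longer than the number of possible scores. We show that every Thiele rule other than approval voting attains this bound on a polynomially larger election, from a suitable initial committee and under every pivoting rule. This characterises the Thiele rules with polynomial convergence. It also gives exact growth rates for elections of polynomial size: for $w_j=\theta^{j-1}$ with algebraic $\theta\in(0,1)$, the base of the exponential is the Mahler measure of $\theta$.

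For PAV, we then ask how many voters a long run requires. We show that $O(k\log^2k)$ voters can force $\exp(\Omega(k/\log k))$ swaps, which is optimal up to a factor of $O(\log\log k)$ in the exponent. To force $e^{(1-o(1))k}$ swaps, $k^{2+o(1)}$ voters suffice and $k^{2-o(1)}$ are necessary.

## 1 Introduction

We consider elections in which $n$ voters, each approving some of $m$ candidates, choose a committee of size $k$. A *Thiele rule* is given by real weights $1=w_1\ge w_2\ge\dots\ge0$. If voter $v$ approves the set $A_v$, the score of a committee $W$ is
$$\mathrm{sc}(W)=\sum_v\sum_{j=1}^{|A_v\cap W|}w_j.$$
The best-known example is Proportional Approval Voting (PAV), with $w_j=1/j$. It satisfies extended justified representation [1], but is NP-hard to compute [12].

The fairness guarantee holds for every committee that no single swap improves, which makes local search a natural substitute. Aziz et al. [2] obtained polynomial running time by ignoring swaps that gain less than $n/k^2$. Kraiczy and Elkind [8] pointed out that this threshold can block much fairer outcomes. They studied the version with no threshold, which is the only version considered here, and proved that it can take $\Omega(k^{\log k})$ swaps under lexicographic pivoting. Neoh and Teh [10] recently obtained $2^{\Omega(k)}$ swaps under every pivoting rule. Both constructions use polynomially many voters.

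How far can such bounds be pushed? A run never repeats a score, so it is shorter than the number $\sigma(k,n)$ of scores that $n$ voters can give to a committee of size $k$. We show in two settings that this is close to being the only obstacle.

Our first result concerns all Thiele rules other than approval voting. For each of them, some election of size polynomial in $k$ and $n$ forces $\sigma(k,n)$ swaps from a suitable initial committee, whatever the pivoting rule (Theorem 2). It follows that local search converges in polynomially many swaps exactly when $w_1,\dots,w_k$ are integer combinations, with polynomially bounded coefficients, of a bounded number of reals (Corollary 9).

The construction adds so few seats that it also determines the worst case over elections of size polynomial in $k$ (Corollary 10). In Table 1, $\theta\in(0,1)$ is fixed and $M(\theta)$ is its Mahler measure.

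| Weight $w_j$ | Worst-case number of swaps |
|---|---|
| $1/j^s$, for an integer $s\ge1$ | $e^{(s+o(1))k}$ |
| $1/(2j-1)$ (Sainte-Laguë) | $e^{(2+o(1))k}$ |
| $\theta^{j-1}$, $\theta$ algebraic | $M(\theta)^{(1+o(1))k}$ |
| $\theta^{j-1}$, $\theta$ transcendental | $k^{\Theta(k)}$ |
| $1/j$ rounded up to a power of an algebraic $\theta$ | $k^{O(1)}$ |
| $1/j$ rounded up to a power of a transcendental $\theta$ | $k^{\Theta(\log k)}$ |

*Table 1: Local search on elections with polynomially many voters and candidates.*

Thus weights within any factor $1+\varepsilon$ of those of PAV can give polynomial convergence. They can also make a quasi-polynomial bound, like that of Kraiczy and Elkind, the right answer.

Our second result concerns PAV, and keeps close track of the number of voters (Theorems 1 and 3).

| Voters | Swaps that can be forced | Upper bound for all runs |
|---|---|---|
| $O(k)$ | $\exp(\Omega(k/\log^3k))$ | $\exp(O(k\log\log k/\log k))$ |
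| $O(k\log^2k)$ | $\exp(\Omega(k/\log k))$ | $\exp(O(k\log\log k/\log k))$ |
| $O(k^2\log^7k)$ | $e^{(1-o(1))k}$ | $e^{(1+o(1))k}$ |

*Table 2: Local search PAV. The lower bounds use $O(k\log^2k)$ candidates. The upper bounds hold for any number of candidates.*

The exponent $2$ in the last row cannot be lowered. Moreover, in terms of $N=n+m$, the worst case for PAV is $\exp(N/(\log N)^{\Theta(1)})$. In particular, no lower bound of the form $2^{\Omega(n+m)}$ is possible.

### 1.1 Roadmap of our Approach

Kraiczy and Elkind relate long runs to small positive values of $\sum_j a_j/j$, where $\sum_j|a_j|$ measures the number of voters. We count the values of such sums instead. As a warm-up, Section 3 does this for PAV, which gives an upper bound without any estimate of the smallest gain.

Sections 4.2 and 4.3 build an election on which local search must evaluate a given circuit over and over. Our lower bounds use it with two different counters.

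In Section 4.4, we observe that a large set of reals has differences at many scales. These differences become the place values of an ordinary counter. This needs no arithmetic information about the weights, but each digit requires its own large group of voters.

In Section 4.5, we count in a residue number system. Each digit then needs only polylogarithmically many voters, provided that the moduli are $O(k/\log k)$. The tiny gain that makes each step improving is expensive, so all gates obtain it from a shared group of voters.

### 1.2 Related Work

The closest work is that of Neoh and Teh [10]. They encode exponentially large integers in PAV scores using polynomially many voters, and reduce from local max-cut. Besides the $2^{\Omega(k)}$ bound, they prove that finding a local optimum is PLS-complete. Their bound leaves the base of the exponential and the degree of the polynomial unspecified.

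From Kraiczy and Elkind [8] we take dummy candidates, a separate set of candidates for each active seat, and voters that forbid swaps between these sets. Alternating between copies of a circuit is a standard device in PLS reductions [9, 11]. Instances on which every improving sequence is long have also been studied for valued constraints; see, e.g., [6].

Small signed harmonic sums are studied in [3, 7]. Two of our arithmetic ideas go back to the work of Bleicher and Erdős on Egyptian fractions [4]: grouping denominators by a large prime factor, and expanding a fraction with denominator $p$ over small multiples of $p$. The proof of Corollary 9 follows the use of dissociated sets in inverse Littlewood–Offord theory [14]. That the Mahler measure governs the growth of sums of powers is known [5]; we prove the quantitative version that we need.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are natural unless a base is shown, and implied constants may depend on the rule. We use the prime number theorem in the forms $\pi(x)\sim x/\log x$, $\prod_{p\le x}p=e^{(1+o(1))x}$ and $\mathrm{lcm}[x]=e^{(1+o(1))x}$.

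Voters are unweighted. The *satisfaction* of voter $v$ is $|A_v\cap W|$. A *swap* replaces one committee member with a non-member, and is *improving* if it strictly raises the score. An election *forces $T$ swaps* if it has a committee from which every sequence of improving swaps that ends in a local optimum has length at least $T$.

Let $\delta_j=w_j-w_{j+1}\ge0$. Approval voting (AV) is the rule with all $\delta_j=0$. For any other rule, $j_0$ denotes the least index with $\delta_{j_0}>0$, so $w_{j_0}=1$. A real number has *cost at most $\kappa$ on levels $[J,K]$* if it equals $\sum_{J\le j\le K}a_j\delta_j$ for integers $a_j$ with $\sum_j|a_j|\le\kappa$.

If $n_j$ voters have satisfaction at least $j$, the score is $\sum_jn_jw_j$. With all coefficients ranging over integers, define
$$\sigma(k,n)=\Big|\Big\{\sum_{j\le k}n_jw_j: n\ge n_1\ge\dots\ge n_k\ge0\Big\}\Big|,\qquad \sigma^*(k,t)=\Big|\Big\{\sum_{j\le k}a_jw_j:0\le a_j\le t\Big\}\Big|.$$
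Both functions are non-decreasing in each argument, and every sequence of improving swaps is shorter than $\sigma(k,n)$. Furthermore,
$$\sigma(k,t)\le\sigma^*(k,t)\le\sigma(k,kt),\tag{1}$$
where the second inequality follows by setting $n_j=a_j+(k-j)t$.

Statements marked with ★ are proved in the appendix.

## 3 Warm-up: Upper Bound for PAV

PAV scores are multiples of $1/\mathrm{lcm}[k]$, so $\sigma(k,n)\le ne^{(1+o(1))k}$. When voters are scarce, most of these multiples do not occur.

**Theorem 1.** *For PAV, uniformly in $n$ as $k\to\infty$,*
$$\log\sigma(k,n)\le(\pi(k)+1)\log\Big(1+\frac nk\Big)+O\Big(\frac{k\log\log k}{\log k}\Big).$$

*Proof.* Let $I=\lceil\log_2\log k\rceil$, and call a prime $p\le k$ *large* if $p>k/2^I$. For sufficiently large $k$ these primes exceed $\sqrt k$, so each $j\le k$ has at most one large prime factor. Hence
$$\sum_{j\le k}\frac{n_j}j=s_0+\sum_{p\text{ large}}\frac{s_p}p,\qquad s_p=\sum_{t\le k/p}\frac{n_{tp}}t,$$
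where $s_0$ collects the indices with no large prime factor.

These indices have a common multiple that is at most $k^{\pi(k/2^I)}=e^{O(k/\log k)}$. Since $0\le s_0\le nk$, there are at most $(1+n/k)e^{O(k/\log k)}$ possible values of $s_0$.

For $i\in[I]$, consider the primes in $(k/2^i,k/2^{i-1}]$. Their number is $q_i=\Theta(k/(2^i\log k))$. For each of them, $s_p\cdot\mathrm{lcm}[2^i]$ is an integer between $0$ and $U_i=n2^i\,\mathrm{lcm}[2^i]=ne^{O(2^i)}$. As the $n_j$ are non-increasing, $s_p$ is non-increasing in $p$. The number of choices for these $q_i$ values is therefore at most
$$\binom{U_i+q_i}{q_i}\le\big(e(1+U_i/q_i)\big)^{q_i}\le\Big((1+n/k)\,e^{O(2^i)}\log k\Big)^{q_i}.$$
We multiply these bounds and use $\sum_iq_i\le\pi(k)$ and $\sum_i2^iq_i=O(Ik/\log k)$. ∎

For $n\le k(\log k)^{O(1)}$, this gives the bound in the first two rows of Table 2. For $n\le k^\beta$ with fixed $\beta\ge1$, it gives $e^{(\beta-1+o(1))k}$. A run of length $e^{(1-o(1))k}$ thus requires $k^{2-o(1)}$ voters. Finally, with $N=n+m$, every run is shorter than $\sigma(N,N)=\exp(O(N\log\log N/\log N))$.

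## 4 Main Results

We prove the following two lower bounds.

**Theorem 2.** *Fix a Thiele rule other than AV. For all integers $k>j_0$, $n\ge1$ and*
$$k'\ge k+10+9\log_k\sigma(k,n),$$
*there is an election with committee size $k'$ and $(k'n)^{O(1)}$ voters and candidates that forces $\sigma(k,n)$ swaps.*

**Theorem 3.** *For PAV and every sufficiently large $k$, there are elections with committee size $k$ that force*

1. *$\exp(\Omega(k/\log^3k))$ swaps, with $O(k)$ voters and $(1+o(1))k$ candidates;*
2. *$\exp(\Omega(k/\log k))$ swaps, with $O(k\log^2k)$ voters and $(1+o(1))k$ candidates;*
3. *$e^{(1-o(1))k}$ swaps, with $O(k^2\log^7k)$ voters and $O(k\log^2k)$ candidates.*

### 4.1 Proof Overview

We arrange three copies of a circuit in a ring, each reading the output of the previous one. Every gate has its own seat. A further seat, the controller, selects the copy whose output counts towards the score. Local search evaluates the next copy gate by gate, moves the controller to it, and erases the old copy.

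Each step of evaluation or erasure earns a small amount $\eta$. These earnings are lost when the controller moves on, but the new output is worth enough to cover the loss. We first show how voters produce the required terms in the score, then analyse the ring, and finally choose the circuits.

### 4.2 First Steps: Products and Conflicts

The candidates consist of disjoint *blocks* $B_1,\dots,B_q$ and dummies $d_1,\dots,d_K$, where $K\ge j_0$. We write $D_j=\{d_1,\dots,d_j\}$. The committee size is $K+q$.

A committee is *regular* if it contains all dummies and one candidate from each block. Certain pairs of candidates from different blocks are declared to be *conflicts*. A regular committee is *legal* if it contains no conflict.

A *test* is a function $\xi$ from legal committees to $\{0,1\}$ such that
$$\xi(W)=|X\cap W|-o,\qquad 1-\xi(W)=|X'\cap W|-o'$$
for some sets $X,X'$ of non-dummy candidates and integers $o,o'\ge0$. Its *offset* is $\max(o,o')$, and it *uses* the blocks that meet $X\cup X'$. A partition of one block into two possibly empty sets $X,X'$ gives a test of offset $0$. We call such a test *simple*.

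**Lemma 4.** *Let $J\ge1$ be an integer, let $\xi$ be a test of offset less than $J$, and let $\upsilon$ be a simple test on a block that $\xi$ does not use. If $g$ has cost at most $\kappa$ on levels $[J,K]$, then some set of at most $3\kappa$ voters has total score $g\,\xi\upsilon$, up to an additive constant, on legal committees. None of them gains more than $w_J$ from a swap applied to a legal committee. If $\xi$ is simple, the formula for the score holds on all regular committees.*

*Proof.* It suffices to treat $g=\pm\delta_j$ with three voters, for $J\le j\le K$. Let $Y,Y'$ be the sets defining $\upsilon$.

For $-\delta_j$, take the ballots
$$X\cup Y\cup D_{j-1-o},\qquad X'\cup D_{j-1-o'},\qquad Y'\cup D_{j-1}.$$
The satisfactions are $j-1+\xi+\upsilon$, $j-\xi$ and $j-\upsilon$. As a multiset, they are $\{j-1,j,j\}$ if $\xi\upsilon=0$, and $\{j-1,j-1,j+1\}$ otherwise. The score in the second case is lower by $\delta_j$.

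For $+\delta_j$, take
$$X\cup Y'\cup D_{j-1-o},\qquad X'\cup D_{j-o'},\qquad Y\cup D_{j-1}.$$
The satisfactions are $j+\xi-\upsilon$, $j+1-\xi$ and $j-1+\upsilon$. They form $\{j-1,j,j+1\}$ if $\xi\upsilon=0$, and $\{j,j,j\}$ otherwise. The score in the second case is higher by $\delta_j$.

All satisfactions are at least $J-1$, which bounds the gain from a swap. ∎

The next lemma confines the search to legal committees. The number of voters it adds depends on how much the existing voters can gain, which may be far less than their number.

**Lemma 5.** *Suppose that each block is involved in at most $\nu\ge1$ conflicts. Consider a set of voters whose total score rises by at most $\mu\ge1$ under any swap from a legal committee. We can add $O(\mu\nu(K+q))$ voters, whose total score is constant on legal committees, so that every improving swap from a legal committee leads to a legal committee.*

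*Proof.* Let $M_1=\lfloor\mu/\delta_{j_0}\rfloor+1$. For each conflict $\{a,b\}$, use Lemma 4 to add $3M_1$ voters whose score on regular committees drops by $M_1\delta_{j_0}>\mu$ when both $a$ and $b$ are elected. A swap from a legal committee to a regular one with a conflict now lowers the score.

A non-dummy candidate is approved by at most $3M_1\nu$ of the new voters. So any swap from a legal committee raises the score of the voters introduced so far by at most $\mu'=\mu+3M_1\nu$.

Let $M_2=\lfloor\mu'/\delta_{j_0}\rfloor+1$. Add $M_2$ *guards* with ballot $B_i\cup D_{j_0-1}$ for each block $B_i$, and $M_2$ guards with ballot $\{d\}$ for each dummy $d$. Their score is constant on regular committees.

A swap that destroys regularity adds a candidate from some block $B_i$ and removes a candidate $a\notin B_i$. The guards of $B_i$ gain at most $M_2w_{j_0+1}$, and no other guard gains. The guards of $a$, or of its block, lose $M_2$. The guards' net loss is at least $M_2\delta_{j_0}>\mu'$, so the swap is not improving.

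We have added at most $3M_1\nu q+M_2(K+q)$ voters. ∎

### 4.3 Level up: Iterating a Circuit

A *circuit* over the alphabet $\{0,\dots,R-1\}$, $R\ge2$, is a sequence of $S$ gates. The first $r$ gates are inputs. Every other gate applies an arbitrary function to the values of one or two earlier gates, its *sources*. Some $r$ non-input gates are designated as outputs, so the circuit computes a map $F$ on words of length $r$. We require that each gate is a source of at most two others. Inserting identity gates achieves this at the cost of a constant factor in $S$.

**Construction.** Take three copies of the circuit, indexed by $\mathbb Z_3$. Regard the $i$-th input of each copy as an identity gate whose source is the $i$-th output of the preceding copy.

Each of the $3S$ gates has a block. It contains one *off* candidate, and one *on* candidate for each tuple of values of the gate's sources. An on candidate *records* its tuple, and thereby determines the value of the gate. One more block, the *controller*, consists of the six ordered pairs $(f,e)$ of distinct copies.

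The conflicts forbid the following situations.

- **(C1)** Gate $i$ of some copy is off, and gate $i+1$ of that copy is on.
- **(C2)** A gate and one of its sources are both on, and the value recorded for that source is wrong.
- **(C3)** The controller is $(f,e)$, and the last gate of copy $f$ is off or the first gate of copy $e$ is on.

There are $q=3S+1$ blocks. Each has $O(R^2)$ candidates and is involved in $\nu=O(R^4)$ conflicts.

In a legal committee, the gates of copy $i$ that are on form a prefix, whose length we denote by $\ell_i$. If the controller is $(f,e)$, then $\ell_f=S$ and $\ell_e=0$. Let $c$ be the third copy. We say that the committee is *filling* if $c=f+1$ and *draining* if $c=f-1$. Its *word* $x$ is the output of copy $f$.

Given reals $g_1,\dots,g_r$ and $\eta>0$, let $V(x)=\sum_ig_ix_i$ and
$$\Phi(W)=\begin{cases}V(x)+(\ell_c+1)\eta&\text{if $W$ is filling,}\\ V(x)-(\ell_c+1)\eta&\text{if $W$ is draining.}\end{cases}$$

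**Proposition 6.** *Let $T\ge2$, and let $x^0,\dots,x^T$ be words such that, for all $i<T$,*
$$x^{i+1}=F(x^i)\quad\text{and}\quad V(x^{i+1})-V(x^i)>2(S+1)\eta.\tag{2}$$
*Suppose that the score equals $\Phi$ plus a constant on legal committees, and that improving swaps preserve legality. Then the election forces $T$ swaps.*

*Proof.* Start with controller $(0,2)$, with copy $0$ evaluated on input $x^0$, and with all other gates off. This committee is legal and filling, and its word is $x^1$.

We show by induction along the run that there is exactly one improving swap as long as the word is $x^i$ with $1\le i<T$. A swap between legal committees stays within a block, so there are three kinds to consider.

*Changing the tuple of a gate that is on.* The sources of a non-input gate precede it in its copy, so they are on, and (C2) rules out this swap. For an input gate, the swap does not change $\Phi$.

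*Switching a gate on or off.* By (C1) and (C3), the only options are to switch on gate $\ell_c+1$ of copy $c$, or to switch off its gate $\ell_c$.

In a draining committee, only the second option is improving, and it is legal whenever $\ell_c>0$. In a filling committee, only the first is improving. If $\ell_c<S$, the sources of the gate in question are on, since they lie earlier in copy $c$ or in copy $f=c-1$. The gates that read it are off, since they lie later in copy $c$ or in copy $e=c+1$. Hence exactly one of its on candidates gives a legal committee.

*Changing the controller.* By (C3), this requires $\ell_c\in\{0,S\}$.

If $\ell_c=0$, the only alternative is $(f,c)$. It keeps the word and exchanges filling with draining, so it is improving exactly when the committee is draining.

If $\ell_c=S$, the only alternative is $(c,e)$. From a filling committee, this leads to a draining one, whose word is $F(x^i)$ by (C2). The swap is improving by (2). A draining committee with $\ell_c=S$ is reached only in this way, so changing its controller would undo the preceding swap and lower the score.

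Thus the run fills a copy, passes to the next word, drains the old copy, and starts filling again. It makes at least $S+1\ge2$ swaps for each of the words $x^1,\dots,x^{T-1}$, and $2(T-1)\ge T$. ∎

To realise $\Phi$ by voters, let $\upsilon_{f,e}$ be the simple test for controller $(f,e)$. Let $\xi_{f,i,a}$ be the simple test for output $i$ of copy $f$ being on with value $a$. Then
$$\Phi=\sum_{(f,e)}\upsilon_{f,e}\Big(\sum_{i=1}^r\sum_{a=1}^{R-1}a\,g_i\,\xi_{f,i,a}\ \pm\ (\ell_c+1)\eta\Big),\tag{3}$$
where $c$ and the sign are determined by $(f,e)$.

### 4.4 Final Instance for an Arbitrary Thiele Rule

We obtain the place values of our counter from a covering argument.

**Lemma 7.** *Let $\Gamma\subset\mathbb R$ be finite with $|\Gamma|\ge2$, and let $R\ge2$ be an integer. There are positive differences $g_0,\dots,g_{\rho-1}$ of elements of $\Gamma$ such that $g_{i+1}\ge Rg_i$ for all $i<\rho-1$, and $R^\rho\ge|\Gamma|$.*

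*Proof.* Let $g_0$ be the least positive difference. Let $g_{i+1}$ be the least difference that is at least $Rg_i$, for as long as one exists. Suppose that this produces $\rho$ numbers, and put $g_\rho=\infty$.

We claim that a subset of $\Gamma$ of diameter less than $g_i$ has at most $R^i$ elements. This is clear for $i=0$. If a subset has diameter less than $g_{i+1}$, then its diameter, being a difference, is less than $Rg_i$. It is therefore covered by $R$ half-open intervals of length $g_i$, and the claim follows by induction. Taking $i=\rho$ completes the proof. ∎

*Proof of Theorem 2.* Write $\sigma=\sigma(k,n)$ and $R=9kn$. Let $r$ be the least integer with $R^r>\sigma$. Then $r\le1+\log_k\sigma$. Also $r\le k$, because $\sigma\le(n+1)^k$.

**Place values.** Since $w_j=1-\sum_{i<j}\delta_i$, each of the $\sigma$ scores is an integer in $[0,kn]$ minus an element of
$$\Gamma=\Big\{\sum_{i<k}a_i\delta_i: a_i\in\{0,\dots,kn\}\Big\}.$$
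Hence $\sigma\le R|\Gamma|$. As $k>j_0$, we have $|\Gamma|\ge2$.

Lemma 7 gives a sequence of length $\rho$ with $R^{r-1}\le\sigma\le R^{\rho+1}$, so $\rho\ge r-2$. Truncate it, or append at most three terms, each $R$ times its predecessor. We obtain positive numbers $g_0,\dots,g_r$ with $g_{i+1}\ge Rg_i$. Each has cost at most $R^3k^2n$ on levels $[1,k]$. Set $\eta=g_0$.

**The counter.** Let $F$ add one, modulo $R^r$, to a number with base-$R$ digits $x_1,\dots,x_r$, least significant first. One input, one carry and one output gate per digit suffice, so $S=3r$. Let $T=R^r-1\ge\sigma$, and let $x^i$ represent the number $i$.

An increment whose carry stops at position $l$ raises $V$ by
$$g_l-(R-1)(g_1+\dots+g_{l-1}).$$
This expression is non-decreasing in $l$, because $g_{l+1}\ge Rg_l$. It is therefore at least $g_1\ge R\eta>(6r+2)\eta$, which proves (2).

**The election.** Use $K=k'-9r-1\ge k$ dummies. The quantity $\ell_c+1$ is a sum of $S+1$ simple tests on gate blocks: one for each gate being on, and one constant test. Thus (3) has polynomially many terms, each of polynomial cost.

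Realise these terms by Lemma 4 with $J=1$, and apply Lemma 5 with $\mu$ equal to the number of voters used. The resulting election has committee size $k'$ and $(k'n)^{O(1)}$ voters and candidates. By Proposition 6, it forces $\sigma$ swaps. ∎

### 4.5 Final Instance for PAV with Few Voters

In this section $\delta_j=\frac1j-\frac1{j+1}$, and $k$ is sufficiently large. Put $y=\lceil6\log_2k\rceil$ and $Q=\mathrm{lcm}[y]$, so that $Q\ge2^y\ge k^6$. We first identify a supply of numbers that have low cost on high levels.

**Lemma 8.** *Let $p<k$ be a prime and let $a$ be an integer with $|a|\le k^4$. Then $a/(pQ)$ has*

1. *cost $O(y^3)$ on levels $[py/2,(p+1)y]$;*
2. *cost $O(ky)$ on levels $[p/4,p]$, provided that $p\ge4y$.*

*Proof.* We first show that for every integer $u\ge1$ and every $\lambda\in\frac1Q\mathbb Z$,
$$\lambda\delta_u\text{ has cost }O\big(y^2(|\lambda|+y)\big)\text{ on levels }[uy/2,(u+1)y].\tag{4}$$
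Every element of $[y]$ has a multiple in $(y/2,y]$, so the integers in this interval have least common multiple $Q$. Hence $\lambda=\sum_{y/2<t\le y}b_t/t$ for some integers $b_t$. By moving integer parts into the last term, we may assume that $0\le b_t<t$ for $t<y$. Then $|b_y|\le y(|\lambda|+y)$. Now (4) follows from
$$\frac{\delta_u}t=\frac1{tu}-\frac1{tu+t}=\sum_{j=tu}^{tu+t-1}\delta_j.$$

For the first item, apply (4) with $u=p$ and $\lambda=a(p+1)/Q$, noting that $|\lambda|\le1$.

For the second, let $u=\lfloor p/y\rfloor-1$. Then $(u+1)y\le p$ and $uy>p-2y\ge p/2$. As $p$ does not divide $Q$, there is an integer $0\le b<p$ such that $p$ divides $a+bQ$. Write
$$\frac a{pQ}=b\Big(\frac1{uy}-\frac1p\Big)+\zeta,\qquad \zeta=\frac{a+bQ}{pQ}-\frac b{uy}.$$
The first summand equals $b\sum_{j=uy}^{p-1}\delta_j$. It has cost at most $2py$ and lies in $[0,2/u]$.

Consequently $|\zeta|\le k^{-2}+2/u$. Since $y$ divides $Q$, the number $\zeta$ is a multiple of $1/(uQ)$. Thus $\zeta=\lambda\delta_u$, where $\lambda=u(u+1)\zeta\in\frac1Q\mathbb Z$ and $|\lambda|=O(k/y)$. By (4), it has cost $O(ky)$ on levels $[p/4,p]$. ∎

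*Proof of Theorem 3.* We describe the construction for distinct primes $p_1,\dots,p_s<k$ and an alphabet size $R\le k$, and choose these parameters at the end. Let $\Pi=p_1\cdots p_s$.

**The counter.** By the Chinese remainder theorem, there are integers $0\le\gamma_i<p_i$ for $i\in[s]$, and $0\le\gamma_0<s$, with
$$\frac1\Pi=\sum_{i=1}^s\frac{\gamma_i}{p_i}-\gamma_0.\tag{5}$$
For $0\le\tau<\Pi$, let $z_i=\tau\gamma_i\bmod p_i$ for $i\in[s]$. Then
$$\frac\tau\Pi=\sum_{i=1}^s\frac{z_i}{p_i}-z_0$$
for an integer $0\le z_0<s$. The word $x^\tau$ lists $z_0,\dots,z_s$, using $\lceil\log_Rk\rceil$ digits for each.

To pass from $x^\tau$ to $x^{\tau+1}$, we add $\gamma_i$ to $z_i$ modulo $p_i$ for each $i\in[s]$. We then add $\gamma_0$ to $z_0$, and subtract the number of additions that wrapped around. This takes $O(s)$ additions, comparisons and conditional subtractions of numbers with $O(\log_Rk)$ digits. So there is a circuit for it with $S=O(s\log_Rk)$ gates.

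Set
$$\eta=\frac1{Q\Pi},\qquad V=\frac kQ\Big(\sum_{i=1}^s\frac{z_i}{p_i}-z_0\Big).$$
The function $V$ is linear in the digits, and $V(x^\tau)=\tau k\eta$. Our parameters will satisfy $S=o(k)$, so (2) holds with $T=\Pi-1$.

Use $K=k-3S-1$ dummies. Call a number *basic* if it equals $a/(p_iQ)$ for some $i\in[s]$ and some integer $a$ with $|a|\le k^4$. Suppose that all basic numbers have cost at most $\kappa$ on levels $[J,K]$, for an integer $J>S$.

**Voters for the word.** A digit of $z_i$ with value $a$ and place value $R^b<k$ contributes $kaR^b/(p_iQ)$ to $V$ if $i\ge1$. It contributes $-kaR^bp_1/(p_1Q)$ if $i=0$. Both numbers are basic. By Lemma 4, the terms of (3) that involve the word require $O(\kappa sR\log k)$ voters.

**Voters for the steps.** We cannot afford a separate copy of $\eta$ for each gate. Instead, we expand in binary:
$$(\ell_c+1)\eta=\sum_{0\le b\le\log_2(S+1)}2^b\eta\,\chi_b(\ell_c),$$
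where $\chi_b(\ell)$ is bit $b$ of $\ell+1$. Each $\chi_b$ is non-constant on $\{0,\dots,S\}$.

We claim that $\chi(\ell_c)$ is a test of offset at most $S$ for every non-constant function $\chi:\{0,\dots,S\}\to\{0,1\}$. Define a set $X$ by considering each gate $i$ of copy $c$. If $\chi(i)>\chi(i-1)$, include its on candidates. If $\chi(i)<\chi(i-1)$, include its off candidate. Let $h$ be the number of gates of the second kind.

In a legal committee the gates that are on form a prefix, so telescoping gives
$$|X\cap W|=\chi(\ell_c)+h-\chi(0).$$
Since $\chi$ is non-constant, $0\le h-\chi(0)\le S$. The same argument applied to $1-\chi$ gives the set $X'$, and proves the claim.

By (5), each coefficient $2^b\eta$ is a sum of $s+1$ basic numbers. As $J>S$, Lemma 4 realises the remaining terms of (3) with $O(\kappa s\log k)$ voters.

**The election.** Each voter introduced so far gains at most $1/J$ from a swap applied to a legal committee. We can therefore apply Lemma 5 with $\mu=1+O(\kappa sR\log k/J)$. The resulting election has $k+O(SR^2)$ candidates and
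$$n=O\Big(R^4k\Big(1+\frac{\kappa sR\log k}J\Big)\Big)\tag{6}$$
voters. By Proposition 6, it forces $\Pi-1$ swaps.

**Items 1 and 2.** Let $R=2$, and choose the primes from $(k/(8y),k/(4y)]$. This interval contains $\Theta(k/\log^2k)$ primes, so $S=O(k/\log k)$.

The first item of Lemma 8 gives $\kappa=O(\log^3k)$ on levels $[k/16,k/2]$. Here $J=\lceil k/16\rceil>S$ and $k/2\le K$, as required. By (6), we have $n=O(k+s\log^4k)$, while $\Pi=\exp(\Omega(s\log k))$. Taking $s=\lfloor k/\log^4k\rfloor$ proves item 1. Taking all primes in the interval proves item 2.

**Item 3.** Let $R=\lceil\log k\rceil$ and $\varepsilon=(\log\log k)^{-1/2}$. Take all primes in $(\varepsilon k,(1-\varepsilon)k]$. Then $\Pi=e^{(1-o(1))k}$, $s=O(k/\log k)$, and $S=O(k/\log\log k)=o(\varepsilon k)$.

The second item of Lemma 8 gives $\kappa=O(k\log k)$ on levels $[\varepsilon k/4,(1-\varepsilon)k]$. Again $J=\lceil\varepsilon k/4\rceil>S$ and $(1-\varepsilon)k\le K$. By (6), we have $n=O(k^2\log^6k/\varepsilon)=O(k^2\log^7k)$. ∎

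### 4.6 Consequences for Other Rules

Theorem 2 reduces questions about convergence to questions about sums of weights.

**Corollary 9 (★).** *For every Thiele rule, the following are equivalent.*

1. *Every sequence of improving swaps has length polynomial in $n+m$.*
2. *From every committee, some sequence of improving swaps of length polynomial in $n+m$ reaches a local optimum.*
3. *$\sigma(k,n)$ is bounded by a polynomial in $k$ and $n$.*
4. *There is an integer $C_0$ such that, for every $k\ge2$, the weights $w_1,\dots,w_k$ are integer combinations of $C_0$ reals with coefficients of absolute value at most $k^{C_0}$. The reals may depend on $k$.*

If $\theta$ has minimal polynomial $a\prod_i(x-\theta_i)$ over $\mathbb Z$, its *Mahler measure* is $M(\theta)=|a|\prod_i\max(1,|\theta_i|)$. For a reduced fraction in $(0,1)$, this is the denominator.

**Corollary 10 (★).** *For each rule in Table 1, the stated upper bound holds for all runs on elections with polynomially many voters. The stated lower bound, where there is one, is forced for all large $k$ by elections with polynomially many voters and candidates.*

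## 5 Discussion

We have shown that the number of possible scores determines the worst case of local search for every Thiele rule, up to a polynomial change in the size of the election. The proof of Theorem 2 only establishes that the hard elections exist, since we do not know how to find the differences in Lemma 7 efficiently. The PAV elections of Theorem 3 are explicit.

Two gaps remain for PAV. One is the factor of $\log\log k$ in the second row of Table 2, along with a larger polylogarithmic factor in the first. The other concerns $n=k^\beta$ for $1<\beta<2$. Theorem 1 allows $e^{(\beta-1+o(1))k}$ swaps in this range, and we do not know whether polynomially many candidates can force that number.

Finally, one may ask whether geometric rules with algebraic ratio have growth rates arbitrarily close to $1$. By Corollary 10, this is Lehmer's problem [13] restricted to real algebraic numbers.

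## References

[1] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.

[2] H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

[3] S. Bettin, G. Molteni and C. Sanna. Small values of signed harmonic sums. *C. R. Math. Acad. Sci. Paris* 356, 2018.

[4] M. N. Bleicher and P. Erdős. Denominators of Egyptian fractions II. *Illinois J. Math.* 20, 1976.

[5] A. Giordano Bruno and S. Virili. Algebraic Yuzvinski formula. *J. Algebra* 423, 2015.

[6] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[7] O. Klurman, M. Munsch and Y.-C. Sun. Small values of signed harmonic sums and logarithmic means of multiplicative functions. arXiv:2605.04694, 2026.

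[8] S. Kraiczy and E. Elkind. A lower bound for local search proportional approval voting. *ESA*, 2024. arXiv:2408.02300.

[9] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19, 1990.

[10] T. Y. Neoh and N. Teh. On the complexity of the Droop core+ and local search proportional approval voting. arXiv:2612.20810, 2026.

[11] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.

[12] P. Skowron, P. Faliszewski and J. Lang. Finding a collective set of items: From proportional multirepresentation to group recommendation. *Artificial Intelligence* 241, 2016.

[13] C. Smyth. The Mahler measure of algebraic numbers: a survey. arXiv:math/0701397, 2007.

[14] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics* 169, 2009.

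## Appendix A: Omitted Proofs

*Proof of Corollary 9.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. Under item 4, every score is an integer combination of $C_0$ reals with coefficients bounded by $nk^{C_0+1}$, so $4\Rightarrow3$.

For $2\Rightarrow3$, note that AV satisfies item 3. For any other rule and $k>j_0$, apply Theorem 2 with the least admissible $k'$. Since $\sigma(k,n)\le(n+1)^k$, the election has size polynomial in $k$ and $n$. Hence item 2 bounds $\sigma(k,n)$ by a polynomial. Smaller $k$ are covered by monotonicity.

It remains to prove $3\Rightarrow4$. By (1), there is a positive integer $C$ such that $\sigma^*(k,t)\le t^C$ whenever $t\ge k\ge2$. Fix $k$. Call a set $I\subseteq[k]$ *$t$-free* if there is no non-trivial relation $\sum_{i\in I}b_iw_i=0$ with integers $|b_i|\le t$. Such a set gives $(t+1)^{|I|}$ distinct sums. So, for $t\ge k$, the largest size $\rho(t)$ of a $t$-free set lies in $[C]$.

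The function $\rho$ is non-increasing. Iterating $t\mapsto t^{C+4}$ from $t=k$, we find an integer $t$ with $k\le t\le k^{(C+4)^C}$ and $\rho(t)=\rho(t^{C+4})$. Let $I$ be a $t^{C+4}$-free set of this size.

Then $I$ is also a largest $t$-free set. Hence each $j\in[k]$ satisfies a relation $q_jw_j=\sum_{i\in I}b_{ji}w_i$, with integers $1\le q_j\le t$ and $|b_{ji}|\le t$. Let $v_j=(b_{ji}/q_j)_{i\in I}$. Let $G_j$ be the subgroup of $\mathbb Q^I/\mathbb Z^I$ generated by $v_1,\dots,v_j$, with $G_0$ trivial. Note that $|G_j|\le t|G_{j-1}|$.

We claim that $|G_k|\le t^C$. Otherwise, there is a $j$ with $t^C<|G_j|\le t^{C+1}$. Represent each element of $G_j$ as $\sum_{l\le j}a_lv_l$ with $0\le a_l<t$. As $|G_j|>\sigma^*(k,t)$, two of these representations have the same value of $\sum_la_lw_l$.

Their difference is a non-zero vector $u\in\mathbb Q^I$ with $\sum_iu_iw_i=0$ and $|u_i|\le kt^2\le t^3$. The vector $|G_j|u$ is integral, and its entries are bounded by $t^{C+4}$. This contradicts the choice of $I$, and proves the claim.

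Each $w_j$ is now an integer combination of the reals $w_i/|G_k|$, $i\in I$, with coefficient vector $|G_k|v_j$. Its entries are bounded by $t^{C+1}$, which proves item 4. ∎

For Corollary 10 we need the following estimate.

**Lemma 11.** *Let $\theta\in(0,1)$ be algebraic of degree $d$, let $M=M(\theta)$, and let $w_j=\theta^{j-1}$. For $k>d$ and $t\ge1$, we have $\sigma^*(k,t)=O((kt)^dM^k)$ and $\sigma^*(k,k)=\Omega(M^k)$.*

*Proof.* Let $f=a\prod_i(x-\theta_i)$ be the minimal polynomial of $\theta$ over $\mathbb Z$.

For the upper bound, let $\Lambda_l=\mathbb Z+\theta\mathbb Z+\dots+\theta^{l-1}\mathbb Z$. For $l\ge d$ we have $a\theta^l\in\Lambda_l$, so $\Lambda_k$ consists of at most $|a|^k$ cosets of $\Lambda_d$. Two of our sums that lie in the same coset differ by an element of $\Lambda_d$ whose $i$-th conjugate has modulus at most $H_i=kt\max(1,|\theta_i|)^k$.

Under the Minkowski embedding, $\Lambda_d$ is a fixed lattice in $\mathbb R^d$. Since all $H_i\ge1$, it has $O(\prod_iH_i)$ such elements. Multiplying by $|a|^k$ gives the upper bound.

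For the lower bound, identify integer polynomials of degree less than $k$ with $\mathbb Z^k$. By Gauss's lemma, those vanishing at $\theta$ form a lattice with basis $f,xf,\dots,x^{k-d-1}f$. Each Gram–Schmidt vector of this basis has the form $gf$, with $g$ monic.

Landau's inequality states that the Euclidean norm of a polynomial's coefficient vector is at least its Mahler measure. Thus $\|gf\|_2\ge M$, and the half-open parallelepiped $P$ spanned by the basis has volume at least $M^{k-d}$. The coordinates of its points are bounded in absolute value by $C=\|f\|_1$.

Consider the polynomials in $\{0,\dots,k\}^k$ that take a given value at $\theta$. The translates of $P$ by these polynomials are disjoint, and lie in a $(k-d)$-dimensional affine section of a cube of side $k+2C$. The volume of this section is at most the sum of the volumes of its $\binom kd$ coordinate projections, and hence at most
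$$k^d(k+2C)^{k-d}\le e^{2C}k^k.$$
So each value is taken at most $e^{2C}k^k/M^{k-d}$ times, and there are at least $e^{-2C}M^{k-d}$ values. ∎

*Proof of Corollary 10.* Let $k'$ be the desired committee size. We apply Theorem 2 with $n$ a fixed polynomial in $k$. Since $\sigma(k,n)\le(n+1)^k$, we can always take $k=\Omega(k')$. If $\sigma(k,n)=2^{O(k)}$, we can take $k=k'-O(k'/\log k')$. By (1), it therefore suffices to bound $\sigma^*(k,t)$ from above for every polynomial $t=t(k)$, and from below for one.

*Unit fractions.* For the first two rules, let $L$ be the least common multiple of $1/w_1,\dots,1/w_k$. Then $\sigma^*(k,t)\le ktL+1$. The weights generate the group $\frac1L\mathbb Z/\mathbb Z$, and $w_j$ has order $1/w_j$ in it, so $\sigma^*(k,1/w_k)\ge L$. By the prime number theorem, $L$ is $e^{(s+o(1))k}$ and $e^{(2+o(1))k}$, respectively.

*Geometric weights.* For algebraic $\theta$, apply Lemma 11. Here $M(\theta)\ge1/\theta>1$, because the constant term of the minimal polynomial is a non-zero integer. For transcendental $\theta$, all sums are distinct, so $\sigma^*(k,t)=(t+1)^k$.

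*Rounded weights.* Let $w_j=\theta^{\lfloor\log_{1/\theta}j\rfloor}$. Each sum is the value at $\theta$ of a polynomial of degree $O(\log k)$ with coefficients in $\{0,\dots,kt\}$. For algebraic $\theta$, Lemma 11 bounds the number of these values by a polynomial in $k$ and $t$.

For transcendental $\theta$, there are $\rho=\Theta(\log k)$ distinct weights among $w_1,\dots,w_k$, and they are linearly independent over $\mathbb Q$. Hence $(t+1)^\rho\le\sigma^*(k,t)\le(kt+1)^\rho$, which is $k^{\Theta(\log k)}$ for polynomial $t\ge k$. ∎
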